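# Fast Rational Learning without Absolute Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Players in an infinitely repeated finite game forecast the play by Bayes' rule. Under absolute continuity, their errors over a fixed horizon are known to be $o(t^{-1/2})$ with density one. Assuming only local absolute continuity, this paper determines exactly which monotone summability conditions on the falls of the likelihood ratio over dyadic epochs guarantee this rate almost surely. The answer is a logarithmic integral test. It covers all absolutely continuous pairs of beliefs and strategies, and some singular ones. It also yields errors $o(\sqrt{l/t})$, with density one, for all horizons $l$ simultaneously.

Key words: Repeated Games, Rational Learning, Merging, Likelihood Ratio
JEL classification: C73, D83.

## 1. Introduction

This paper asks how compatible a player's beliefs must be with the strategies actually chosen for his forecasts to become accurate fast.

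The usual compatibility condition is absolute continuity. It implies that forecasts merge with the truth (Blackwell and Dubins [62]), and it underlies the convergence to Nash equilibrium in Kalai and Lehrer [93]. Sandroni [97], proposition 3, showed that it also gives a speed: over each fixed horizon, the error at date $t$ is $o(t^{-1/2})$ with density one (see also Sandroni and Smorodinsky [99]). He assumed in addition that one-period likelihood ratios and positive action probabilities are bounded away from zero.

The two additional assumptions are not the real obstacle. By Kabanov, Liptser and Shiryaev [77], absolute continuity alone makes the squared one-period Hellinger distances summable. Hutter [03] and Huttegger, Walsh and Zaffora Blando [25] give related summability results.

Less is known when absolute continuity fails, so that the likelihood ratio $x_t$ of belief to truth may tend to zero. Lehrer and Smorodinsky [96] obtain accurate forecasts with density one, without a rate, when $x_t$ decays subexponentially. Ryabko and Hutter [06] and Vovk [09] bound cumulative squared errors in terms of the decay of $\log x_t$. Such bounds give errors of order $\sqrt{\log(1/x_t)/t}$, which is slower than $t^{-1/2}$ whenever $x_t\to0$.

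I consider instead the *shortfall* $\delta_n$, the fraction by which the likelihood ratio at date $2^{n+1}$ lies below its peak since date $2^n$. Local absolute continuity, which Bayes' rule requires, is assumed throughout.

The main result characterizes the sequences of nondecreasing functions $\phi_n$ for which $\sum_n\phi_n(\delta_n)<\infty$ guarantees the rate $o(t^{-1/2})$, almost surely and with density one. For a single function $\phi$, the criterion is
$$\int_0^1 r\log\frac1{\phi(r)}\,dr<\infty .$$
Absolute continuity implies $\sum\delta_n^2<\infty$. The criterion shows that $\sum\exp(-\delta_n^{-q})<\infty$ is already enough if $0<q<2$, and is not enough if $q=2$. Likewise, $\delta_n=o(1/\sqrt{\log n})$ is enough and $\delta_n=O(1/\sqrt{\log n})$ is not.

The conclusion is also stronger than Sandroni's. Outside one set of dates of density zero, the error over the next $l$ periods is $o(\sqrt{l/t})$ uniformly in $l$. Under absolute continuity, the reciprocals of the exceptional dates can be taken summable. Examples show that the order $\sqrt{l/t}$ and this bound on the exceptional set are sharp.

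Uniformity in the horizon also permits a converse. For $0\le\nu<1/2$, I give a necessary and sufficient condition on the realized likelihood ratio for errors to be $o(\sqrt l\,t^{-\nu})$ uniformly in $l$, with density one. For $\nu=1/2$, the equivalence holds with logarithmic density and fails with ordinary density.

## 2. The Model

Finitely many players repeat a game with a finite set $\Sigma$ of action profiles, and observe past play. For a path $w\in\Sigma^\infty$, let $w(t)$ be its first $t$ outcomes, and let $C(w(t))$ be the set of paths that begin with $w(t)$. These cylinders generate $\Im_t$, the information at *date* $t$.

The chosen profile $f$ of behavior strategies induces a probability measure $P$ on paths. Fix a player $i$. His belief is a profile $f^i$, which induces a measure $Q$. No optimization is assumed.

The symbols $P_t$ and $E_t$ denote probability and expectation under $P$ given $\Im_t$. "Almost surely" refers to $P$, and histories of $P$-probability zero are ignored. Logarithms are natural, and $\log(1/0)=\infty$.

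## 3. Main Concepts and Results

**Definition 1.** *Absolute continuity holds if every $Q$-null event is $P$-null. Local absolute continuity holds if every $Q$-null cylinder is $P$-null.*

Local absolute continuity is assumed in all that follows.

**Definition 2.** *The forecast error at date $t$ over horizon $l$, and the normalized error over all horizons, are*
$$d_l(t)=\max_{A\in\Im_{t+l}}\big|P(A\mid\Im_t)-Q(A\mid\Im_t)\big|,\qquad d^*(t)=\sup_{l\ge1}\frac{d_l(t)}{\sqrt l}.$$

**Definition 3.** *A set $S$ of positive integers has density zero if $\#\{t\in S:t\le T\}=o(T)$. It has logarithmic density zero if $\sum_{t\in S,\,t\le T}1/t=o(\log T)$. A sequence $a_t$ tends to $a$ with density one if $\{t:|a_t-a|>\varepsilon\}$ has density zero for every $\varepsilon>0$.*

**Definition 4.** *Learning is fast on a path if, for each $l$, $\sqrt t\,d_l(t)\to0$ with density one. It is uniformly fast if $\sqrt t\,d^*(t)\to0$ with density one.*

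Almost surely fast learning is the conclusion of Sandroni's theorem. Uniformly fast learning allows the horizon to depend on the date and the path in any way.

The likelihood ratio is $x_t=Q(C(w(t)))/P(C(w(t)))>0$. Summing over the continuations of a history gives
$$E_t\,x_{t+l}\le x_t,\qquad d_l(t)=E_t\Big(1-\frac{x_{t+l}}{x_t}\Big)^+. \tag{1}$$

**Definition 5.** *Epoch $n\ge0$ consists of the dates $2^n\le t<2^{n+1}$. Its shortfall and its oscillation are*
$$\delta_n=1-\frac{x_{2^{n+1}}}{\max x_t},\qquad \bar\delta_n=1-\frac{\min x_t}{\max x_t},$$
*where the extrema are over $2^n\le t\le2^{n+1}$.*

Thus $0\le\delta_n\le\bar\delta_n<1$. At every date of the epoch, the player gave the realized remainder of the epoch at least $1-\delta_n$ times its true probability. The shortfall involves only outcomes that occurred. It is an increasing function of the cumulative sum statistic of Page [54].

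**Proposition 1.** *Under absolute continuity, $\sum_n\delta_n^2<\infty$ almost surely.*

Proof - In the Appendix.

The examples all use the following *coin game*. Player 1 has a single action. Player 2 chooses $\zeta_t\in\{-1,1\}$ by independent fair tosses. At date $t$, player 1 gives probability $(1+b_t)/2$ to $\zeta_{t+1}=1$. Hence
$$x_{t+1}=x_t(1+b_t\zeta_{t+1}),\qquad d_1(t)=|b_t|/2 .$$
For nonrandom $b_t\in[0,1/2]$, Kakutani [48] shows that $P$ and $Q$ are equivalent if $\sum b_t^2<\infty$, and singular otherwise.

**Example 1.** Let $b_t=(t\log t)^{-1/2}$ for $t\ge4$, and $b_t=0$ earlier. Then $P$ and $Q$ are singular, yet the shortfalls are small.

Indeed, the sum of $b_t^2$ over epoch $n\ge2$ is at most $2/n$. By Hoeffding's maximal inequality, some partial sum of the $b_t\zeta_{t+1}$ within that epoch exceeds $n^{-1/3}$ in absolute value with probability at most $2\exp(-n^{1/3}/4)$. Since $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$, the Borel–Cantelli lemma gives $\delta_n=O(n^{-1/3})$ almost surely.

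The next two definitions make precise how small the shortfalls have to be.

**Definition 6.** *A test is a sequence of nondecreasing functions $\phi_n:[0,1]\to[0,1]$ with $\phi_n(0)=0$. A path passes the test if $\sum_n\phi_n(\delta_n)<\infty$.*

**Definition 7.** *A test is admissible if there are numbers $\gamma_n\in[0,1]$, with $\sum\gamma_n<\infty$, such that*
$$\lim_{I\to\infty}\ \sup_n\int_0^1 r\left(\log\frac1{\max\{\phi_n(r),\gamma_n\}}-I\right)^+dr=0 .$$

A summable floor $\gamma_n$ does not affect which paths pass. Admissibility requires that, after such a floor is imposed, the logarithms of the test functions be uniformly integrable with respect to $r\,dr$.

The main result is the following.

**Proposition 2.**

*(a) Let a test be admissible. For any beliefs and strategies satisfying local absolute continuity, learning is uniformly fast on almost every path that passes the test.*

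*(b) Let a test be inadmissible. Then there are a constant $c>0$ and a belief in the coin game, with $0\le b_t\le1/15$, such that almost surely $\sum_n\phi_n(\bar\delta_n)<\infty$ and $d_1(t)\ge c/\sqrt t$ throughout infinitely many epochs. In particular, almost every path passes the test, but learning on it is not fast.*

Proof - In the Appendix.

So the tests that guarantee fast learning are exactly the admissible ones. This remains true if only one-period forecasts matter, and if Sandroni's two additional assumptions are imposed.

**Corollary 1.**

*(a) A test with $\phi_n=\phi$ for all $n$ is admissible if and only if $\int_0^1r\log(1/\phi(r))\,dr<\infty$.*

*(b) Let $c_n\in(0,1]$ be nonrandom. The test $\phi_n=\mathbf 1_{(c_n,1]}$, which requires $\delta_n\le c_n$ for all large $n$, is admissible if and only if $\sum_n e^{-\alpha/c_n^2}<\infty$ for every $\alpha>0$.*

*(c) Learning is uniformly fast on almost every path with $\delta_n\sqrt{\log n}\to0$. For no $c>0$ does the eventual bound $\delta_n\sqrt{\log n}\le c$ guarantee fast learning.*

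Proof - In the Appendix.

Example 1 passes the admissible test $\phi(r)=r^4$.

The series in (b) has the form found in Prokhorov's [59] strong law of large numbers. It matters that the $c_n$ are nonrandom. The function $\phi(r)=\exp\big(-1/(r^2\log(e/r))\big)$ fails the criterion in (a). Hence learning can fail to be fast even though, almost surely, $\sum e^{-\alpha/\delta_n^2}<\infty$ for every $\alpha>0$.

Propositions 1 and 2, with $\phi(r)=r^2$, contain Sandroni's theorem. Under absolute continuity, the proof gives more.

**Proposition 3.** *Under absolute continuity, almost every path has a set $S$ of dates such that $\sum_{t\in S}1/t<\infty$ and*
$$\lim_{t\to\infty,\ t\notin S}\ \sup_{l\ge1}\sqrt{t/l}\;d_l(t)=0 .$$

Proof - In the Appendix.

The next two examples show that neither the bound on $S$ nor the order $\sqrt{l/t}$ can be improved.

**Example 2.** Let $S$ be an infinite set with $\sum_{t\in S}1/t<\infty$. Choose $g(t)\to\infty$ with $0\le g(t)\le\sqrt t/2$ and $\sum_{t\in S}g(t)^2/t<\infty$. Put $b_t=g(t)/\sqrt t$ on $S$, and $b_t=0$ elsewhere. Absolute continuity holds, and $\sqrt t\,d_1(t)\to\infty$ along $S$.

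**Example 3.** Suppose first that $b_t,\dots,b_{t+l-1}$ all equal a constant $b>0$, with $lb^2\le1$. Put $R=x_{t+l}/x_t-1$ and $U=\zeta_{t+1}+\dots+\zeta_{t+l}$. Then $E[RU]=lb$, $ER^2=(1+b^2)^l-1\le2lb^2$, and $EU^4\le3l^2$. Hölder's inequality gives $lb\le\|R\|_1^{1/2}\|R\|_2^{1/2}\|U\|_4$. Therefore
$$d_l(t)=\|R\|_1/2\ge b\sqrt l/5 .$$

Now let $g(t)\to\infty$ be arbitrary. Choose $n_1\ge2$ and $n_{j+1}\ge n_j+2$ so that $g(t)\ge j^2$ for $t\ge2^{n_j}$. Put $b_t=j^{-1}2^{-(n_j+1)/2}$ for $2^{n_j}\le t<2^{n_j+2}$, and $b_t=0$ elsewhere. Then $\sum b_t^2<\infty$, so absolute continuity holds. But throughout epoch $n_j$, and for every $l\le t$,
$$g(t)\sqrt{t/l}\;d_l(t)\ge j/8 .$$

Proposition 2 characterizes tests. It does not say that every path with fast learning passes an admissible test. The last result is an equivalence that holds path by path.

Given $\nu\in[0,1/2]$, define
$$T_0=1,\qquad L_n=\lceil T_n^{2\nu}\rceil,\qquad T_{n+1}=T_n+L_n .$$
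For $\nu=1/2$, this gives $T_n=L_n=2^n$.

**Proposition 4.** *Fix $\nu\in[0,1/2]$. Under local absolute continuity, the following are equivalent on almost every path.*

*(a) $x_{T_{n+1}}/x_{T_n}\to1$ with density one in $n$.*

*(b) For every $\varepsilon>0$, the set $\{t:t^\nu d^*(t)>\varepsilon\}$ has density zero if $\nu<1/2$, and logarithmic density zero if $\nu=1/2$.*

Proof - In the Appendix.

The case $\nu=0$ is a density-one form of the one-period ratio conditions in Kalai and Lehrer [94] and Lehrer and Smorodinsky [96].

For $\nu=1/2$, logarithmic density cannot be replaced by density. To see this, apply proposition 2(b) to the thresholds $c_n=(\log(n+3))^{-1/2}$. The resulting belief has $x_{2^{n+1}}/x_{2^n}\to1$ almost surely, but learning is not fast.

## Appendix

Lemma A.1 is classical. The proof of lemma A.2 uses a covering argument of the kind behind the Hardy–Littlewood maximal inequality, followed by the stopping argument of the Garsia–Neveu lemma (see Garsia [73]). The iteration in lemma A.3 is in the spirit of the distribution function inequalities of Burkholder and Gundy [70]. For inequalities with non-moderate functions, see Jacka and Yor [93].

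**Lemma A.1** *Let $(\mathcal G_n)$ be a filtration and $K\ge1$ an integer. Let $Y_n\ge0$ be uniformly bounded and $\mathcal G_{n+K}$-measurable. Almost surely,*

*(i) $\sum Y_n<\infty$ if and only if $\sum E[Y_n\mid\mathcal G_n]<\infty$;*

*(ii) $\frac1m\sum_{n<m}\big(Y_n-E[Y_n\mid\mathcal G_n]\big)\to0$.*

Proof - For $K=1$, these are Lévy's extension of the Borel–Cantelli lemma and the strong law for bounded martingale differences (Doob [53], chapter VII). In general, apply that case to each residue class of $n$ modulo $K$. q.e.d.

**Lemma A.2** *Fix dates $s<N$ and $\lambda>0$. For $s\le t\le N$, put $\Delta_t=1-x_t/\max_{s\le v\le t}x_v$, and let $Z=\Delta_N$. Call a date $t\in[s,N)$ marked if $\Delta_t\le1/2$ and $d_l(t)^2>\lambda l$ for some $1\le l\le N-t$. Let $A$ be $\lambda/4$ times the number of marked dates. Then*
$$E_s(A-a)^+\le E_s\big[Z^2\,\mathbf 1\{A>a\}\big]\quad\text{for all }a\ge0, \tag{2}$$
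$$P_s\Big(\max_{s\le t\le N}\Delta_t>\tfrac12\Big)\le4P_s\big(Z>\tfrac14\big). \tag{3}$$

Proof - Let $s\le t<t+l\le N$ and $\xi=1-x_{t+l}/x_t$. The running maximum does not decrease, so
$$\Delta_{t+l}\ge\big(\Delta_t+(1-\Delta_t)\xi\big)^+ .$$
By (1), $E_t\xi\ge0$. Hence $\Delta_t$ is a submartingale with values in $[0,1]$. If $t$ is the first date with $\Delta_t>1/2$, then
$$1/2<E_tZ\le1/4+P_t(Z>1/4).$$
This proves (3).

For $D\ge0$ and real $y$, we have $((D+y)^+)^2\ge D^2+2Dy+(y^+)^2$. By (1) and Jensen's inequality, $E_t(\xi^+)^2\ge d_l(t)^2$. Therefore
$$E_t\Delta_{t+l}^2\ge\Delta_t^2+(1-\Delta_t)^2d_l(t)^2. \tag{4}$$

Let $B_t$ be the number of marked dates in $[t,N)$. I show by backward induction that
$$\tfrac\lambda4E_tB_t\le E_tZ^2-\Delta_t^2. \tag{5}$$
Both sides vanish at $t=N$. Fix a history at a date $t<N$. It determines whether $t$ is marked.

If $t$ is not marked, then $B_t=B_{t+1}$. So (5) follows from the induction hypothesis and (4) with $l=1$.

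If $t$ is marked with horizon $l$, then $B_t\le l+B_{t+l}$, and (4) gives $E_t\Delta_{t+l}^2\ge\Delta_t^2+\lambda l/4$. Hence
$$\tfrac\lambda4E_tB_t\le\tfrac{\lambda l}4+E_tZ^2-E_t\Delta_{t+l}^2\le E_tZ^2-\Delta_t^2 .$$

Finally, let $\tau$ be the marked date number $\lfloor4a/\lambda\rfloor+1$, with $\tau=\infty$ if there is none. It is a stopping time, and $\{\tau<\infty\}=\{A>a\}$. On this event, $A-a\le\lambda B_\tau/4$. Applying (5) on each event $\{\tau=t\}$ and summing gives (2). q.e.d.

For a nondecreasing $\psi:[0,1]\to[0,1]$ and $u\ge0$, let
$$\rho_\psi(u)=\sup\{r\in[0,1]:\psi(r)\le e^{-u}\},$$
with $\sup\emptyset=0$. This function is nonincreasing. For $I\ge0$, Tonelli's theorem gives
$$\Omega_\psi(I):=\int_0^12r\Big(\log\frac1{\psi(r)}-I\Big)^+dr=\int_I^\infty\rho_\psi(u)^2\,du .$$
For a random variable $Z\in[0,1]$, Markov's inequality gives
$$P\big(Z>\rho_\psi(u)\big)\le e^uE\psi(Z). \tag{6}$$

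**Lemma A.3** *Let $A\ge0$ and $Z\in[0,1]$ satisfy $E(A-a)^+\le E[Z^2\mathbf 1\{A>a\}]$ for all $a\ge0$. If $\Omega_\psi(I)<\infty$, then*
$$E\big(A-6\Omega_\psi(I)\big)^+\le6e^IE\psi(Z).$$

Proof - Write $G(a)=E(A-a)^+$ and $r_k=\rho_\psi(I+k)$. Take any $m>E\psi(Z)$.

Let $a\ge0$ and $b=a+6r_k^2$. Then $G(a)\ge6r_k^2P(A>b)$. By the hypothesis and (6),
$$G(b)\le r_k^2P(A>b)+P(Z>r_k)\le G(a)/6+e^{I+k}m .$$
Since $e<3$, it follows that
$$G(a)\le2e^{I+k+1}m\quad\Longrightarrow\quad G(a+6r_k^2)\le2e^{I+k}m .$$

Because $G(0)\le1$, the premise holds at $a=0$ for some large $k$. Apply the implication successively with $k,k-1,\dots,1$. Since $G$ is nonincreasing and $\sum_{k\ge1}r_k^2\le\Omega_\psi(I)$, we obtain $G(6\Omega_\psi(I))\le2e^{I+1}m\le6e^Im$. Let $m$ decrease to $E\psi(Z)$. q.e.d.

**Lemma A.4** *For dates $s<N$ and $a>0$,*
$$P_s\Big(\max_{s\le t\le N}|x_t/x_s-1|\ge a\Big)\le2d_{N-s}(s)/a .$$

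Proof - Let $\tau$ be the first date in $[s,N]$ with $|x_t/x_s-1|\ge a$, or $N$ if there is none. Put $R=x_\tau/x_s$. By (1), $E_sR\le1$, and $(1-x_t/x_s)^+$ is a submartingale. Hence
$$E_s|R-1|\le2E_s(1-R)^+\le2d_{N-s}(s).$$
Apply Markov's inequality. q.e.d.

**Proof of Proposition 1** - Under absolute continuity, $x_t$ converges almost surely to a finite positive limit (see Sandroni [97], proposition A.2). So $0<\inf x_t\le\sup x_t<\infty$ almost surely.

Fix a positive integer $c$. The process $y_t=(c-x_t)^+$ is a submartingale with values in $[0,c]$. Write $y_t=M_t+V_t$, where $M$ is a martingale and $V$ is predictable and nondecreasing, with $V_0=0$. Then $EV_\infty\le c$. Since $E_ty_{t+1}\ge y_t\ge0$,
$$Ey_{t+1}^2\ge Ey_t^2+E(M_{t+1}-M_t)^2 .$$
Thus $\sum_tE(M_{t+1}-M_t)^2\le c^2$. By Doob's inequality,
$$\sum_nE\max_{2^n\le t\le2^{n+1}}(M_t-M_{2^n})^2\le4c^2 .$$

Hence the ranges $\max y_t-\min y_t$ over the intervals $[2^n,2^{n+1}]$ are almost surely square summable. On $\{\sup x_t\le c\}$, $\delta_n$ is at most the corresponding range divided by $\inf x_t$. Take the union over $c$. q.e.d.

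**Notation for propositions 2, 3 and 4.** Fix $\nu\in[0,1/2]$, and call $[T_n,T_{n+1})$ block $n$. Since $T_{n+1}\le2T_n$,
$$L_n\le L_{n+1}\le2L_n,\qquad L_n/2\le t^{2\nu}\le2L_n\ \text{ for $t$ in block }n. \tag{7}$$

Fix $\varepsilon\in(0,1]$ and an integer $K\ge1+2/\varepsilon$. Let $F_n$ be the fraction of dates in block $n$ with $t^{2\nu}d^*(t)^2>\varepsilon$. Apply lemma A.2 with
$$s=T_n,\qquad N=T_{n+K},\qquad\lambda=\varepsilon/(2L_n).$$
Denote its variables by $A_n$ and $Z_n$, and the event on the left of (3) by $H_n$.

For each date counted in $F_n$, there is an $l$ with $1\ge d_l(t)^2>\lambda l$. Then $l<(K-1)L_n$, so $t+l\le N$. Outside $H_n$, all these dates are therefore marked, and
$$F_n\le8A_n/\varepsilon\quad\text{outside }H_n. \tag{8}$$
By (8), (2) with $a=0$, and (3),
$$E_{T_n}F_n\le(8/\varepsilon+64)\,E_{T_n}Z_n^2. \tag{9}$$

When $\nu=1/2$, the blocks are the epochs. For $2^n\le v\le2^{n+K}$, the ratio $x_{2^{n+K}}/x_v$ is at least $\prod_{j<K}(1-\delta_{n+j})$. In that case,
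$$Z_n\le\delta_n+\dots+\delta_{n+K-1}. \tag{10}$$

Lemma A.1 is always applied with $\mathcal G_n=\Im_{T_n}$.

**Proof of Proposition 2(a)** - Take $\nu=1/2$. Put
$$\psi_n=\max\{\phi_n,\gamma_n\},\qquad\chi_n(r)=\min_{0\le j<K}\psi_{n+j}(r/K).$$
By (10), $\delta_{n+j}\ge Z_n/K$ for some $j<K$. So $\chi_n(Z_n)\le\sum_{j<K}\psi_{n+j}(\delta_{n+j})$. It follows that $\sum_n\chi_n(Z_n)<\infty$ on every path that passes the test.

A change of variable gives $\Omega_{\chi_n}(I)\le K^2\sum_{j<K}\Omega_{\psi_{n+j}}(I)$. Fix $\theta\in(0,1]$. By admissibility, there is an $I$ such that
$$\Omega_{\chi_n}(I)\le\varepsilon\theta/96\quad\text{for all }n .$$
By (2), lemma A.3 applies under $P_{T_n}$. It gives
$$P_{T_n}\Big(A_n>\frac{\varepsilon\theta}8\Big)\le\frac{16}{\varepsilon\theta}\,E_{T_n}\Big(A_n-\frac{\varepsilon\theta}{16}\Big)^+\le\frac{96e^I}{\varepsilon\theta}\,E_{T_n}\chi_n(Z_n).$$
Also $\rho_{\chi_n}(I+1)^2\le\Omega_{\chi_n}(I)<1/16$. So (3) and (6) give
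$$P_{T_n}(H_n)\le4e^{I+1}E_{T_n}\chi_n(Z_n).$$
By (8), there is a constant $C$, independent of $n$, such that
$$P_{T_n}(F_n>\theta)\le C\,E_{T_n}\chi_n(Z_n).$$

Apply lemma A.1(i) first to $\chi_n(Z_n)$ and then to $\mathbf 1\{F_n>\theta\}$. On almost every path that passes the test, $F_n>\theta$ only finitely often.

Let $\theta$ and $\varepsilon$ range over the reciprocals of the positive integers. For each such $\varepsilon$, the set $\{t:t\,d^*(t)^2>\varepsilon\}$ fills a vanishing fraction of epoch $n$. Hence it has density zero. q.e.d.

**Proof of Proposition 2(b)** - Write $\rho_n=\rho_{\phi_n}$. For $\alpha>0$, let
$$J_n(\alpha,I)=\inf\Big\{J\ge I:\int_I^J\rho_n(u)^2du\ge\alpha\Big\},$$
with $\inf\emptyset=\infty$.

*Step 1. There is an $\alpha>0$ such that $\sum_ne^{-J_n(\alpha,I)}=\infty$ for every integer $I\ge1$.*

Suppose not. For each $m\ge1$, choose $I_m$ such that the numbers $J_{n,m}=J_n(1/m,I_m)$ satisfy $s_m:=\sum_ne^{-J_{n,m}}<\infty$. Put
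$$h_m=\log\big(2^m(1+s_m)\big),\qquad\gamma_n=\sum_{m\ge1}e^{-h_m-J_{n,m}},\qquad\psi_n=\max\{\phi_n,\gamma_n\}.$$
Then $\sum\gamma_n\le1$. Moreover $\rho_{\psi_n}\le\rho_n$, and $\rho_{\psi_n}(u)=0$ for $u>J_{n,m}+h_m$. Since $\rho_n$ is nonincreasing,
$$\Omega_{\psi_n}(I_m+h_m)\le\int_{I_m+h_m}^{J_{n,m}+h_m}\rho_n^2\le\int_{I_m}^{J_{n,m}}\rho_n^2\le\frac1m$$
for every $n$. This makes the test admissible, a contradiction.

Fix such an $\alpha$.

*Step 2. Beliefs within one epoch.*

Let $I\ge1$ and $n$ satisfy $J:=J_n(\alpha,I)\le n$. Put
$$N=2^n,\qquad\kappa=\Big\lceil\frac{J-I}2\Big\rceil,\qquad\eta=\frac1{40}\sqrt{\frac\alpha N},\qquad a_k=\frac{\rho_n(I+2k-2)}{20}\quad(1\le k\le\kappa).$$
Then $1\le\kappa\le J\le N$ and $a_\kappa\le\dots\le a_1\le1/20$. Also
$$\sum_ka_k^2\ge\frac1{800}\int_I^{J}\rho_n^2=\frac\alpha{800}=2N\eta^2 .$$
Hence $\sum_k\lfloor a_k^2/\eta^2\rfloor\ge2N-\kappa\ge N$. Choose integers $0\le m_k\le a_k^2/\eta^2$ with sum $N$. Divide the epoch into consecutive *trials*, numbered $\kappa,\kappa-1,\dots,1$ in order of time, where trial $k$ has length $m_k$.

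Write $X_t=x_t/x_N$. Until some trial fails, set $b_t=\eta/X_t$, so that
$$X_{t+1}=X_t+\eta\zeta_{t+1}.$$
After a failure, no further trial starts, and $b_t=0$ for the rest of the epoch. A trial of length zero succeeds. A trial $k$ of positive length fails in either of two cases:

- It fails as soon as $X$ has moved by at least $2a_k$ from its value at the start of the trial.
- It fails at its end if the net move of $X$ and the starting value of $X-1$ have a strictly positive product.

By Kolmogorov's inequality, the first case has conditional probability at most $m_k\eta^2/(4a_k^2)\le1/4$. That event is unchanged when all tosses in the trial are reversed, while the net move changes sign. So, given the past, a trial that starts succeeds with probability at least $3/8>1/e$.

By induction, $|X-1|\le2a_k$ when trial $k$ starts. Indeed, a success adds a move of size at most $2a_k$ and of weakly opposite sign, and $a_k\le a_{k-1}$. If $m_k\ge1$, then $\eta\le a_k$, so $|X-1|\le5a_k$ during trial $k$, including any step at which it fails. Thus $3/4\le X\le5/4$, and the beliefs are well defined, with $0\le b_t\le1/15$.

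If $k$ is the last trial to start, then $|X-1|\le5a_k$ on all of $[N,2N]$. So $\bar\delta_n\le10a_k=\rho_n(I+2k-2)/2$. By the definition of $\rho_n$, and since $\phi_n(0)=0$,
$$\phi_n(\bar\delta_n)\le e^{-(I+2k-2)} .$$

Let $p_n$ be the probability that all trials succeed. Then $p_n\ge e^{-\kappa}$. Since $k$ trials remain when trial $k$ starts, it starts with probability at most $e^kp_n$. Therefore
$$p_n\ge e^{-J},\qquad E\phi_n(\bar\delta_n)\le p_n\sum_{k\ge1}e^{2-I-k}\le5e^{-I}p_n. \tag{11}$$
If all trials succeed, then at every date of the epoch,
$$d_1(t)=\frac\eta{2X_t}\ge\frac{\sqrt\alpha}{100\sqrt t}. \tag{12}$$

*Step 3. Choice of epochs.*

For each $I$, the indices with $J_n(\alpha,I)>n$ contribute a finite amount to the divergent series of step 1. By (11), we can therefore choose, successively for $I=1,2,\dots$, disjoint finite sets $G_I$ of epochs to which step 2 applies with parameter $I$, such that
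$$1\le\sum_{n\in G_I}p_n\le2 .$$
Use the beliefs of step 2 in these epochs, and $b_t=0$ at all other dates. By (11),
$$E\sum_n\phi_n(\bar\delta_n)\le\sum_I10e^{-I}<\infty .$$

Whether all trials of an epoch succeed depends only on the tosses in that epoch. These events are independent, and their probabilities have an infinite sum. By the second Borel–Cantelli lemma, (12) holds throughout infinitely many epochs almost surely. The union of infinitely many epochs has upper density at least $1/2$, so learning is not fast. q.e.d.

**Proof of Corollary 1** - (a) If the integral is finite, take $\gamma_n=0$ and use dominated convergence. Conversely, if the test is admissible, then $\gamma_n\to0$. Fatou's lemma gives $\Omega_\phi(I)<\infty$ for large $I$, so the integral is finite.

(b) Here $\Omega_{\max\{\phi_n,\gamma_n\}}(I)=c_n^2(\log(1/\gamma_n)-I)^+$. If the test is admissible and $\alpha>0$, there is an $I$ for which this is at most $\alpha$ for all $n$. Then $e^{-\alpha/c_n^2}\le e^I\gamma_n$, which is summable. If the test is inadmissible, step 1 above gives a divergent series, because $J_n(\alpha,1)=1+\alpha/c_n^2$.

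(c) By Egorov's theorem, the convergence $\delta_n\sqrt{\log n}\to0$ is uniform on the event where it holds, apart from a subset of arbitrarily small probability. Where it is uniform, $\delta_n\le c_n$ for nonrandom $c_n\in(0,1]$ with $c_n^2\log n\to0$. These thresholds are admissible by (b), so proposition 2(a) applies.

The thresholds $\min\{1,c/\sqrt{\log n}\}$ violate (b) at $\alpha=c^2$, so proposition 2(b) applies to them. q.e.d.

**Proof of Proposition 3** - Take $\nu=1/2$. By proposition 1 and (10), $\sum Z_n^2<\infty$ almost surely. By (9) and two applications of lemma A.1(i), $\sum F_n<\infty$ almost surely. Hence the set $S_\varepsilon=\{t:t\,d^*(t)^2>\varepsilon\}$ satisfies
$$\sum_{t\in S_\varepsilon}1/t\le\sum_nF_n<\infty .$$
Fix a path on which this holds for every $\varepsilon=1/m$. Choose $t_m$ so that the sum of $1/t$ over $S_{1/m}\cap[t_m,\infty)$ is at most $2^{-m}$. Let $S$ be the union of these sets. If $t\notin S$ and $t\ge t_m$, then $t\,d^*(t)^2\le1/m$. q.e.d.

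**Proof of Proposition 4** - Call a set $S$ of dates *negligible* if
$$\sum_{t\in S,\,t\le T}t^{-2\nu}=o\Big(\sum_{t\le T}t^{-2\nu}\Big).$$
For $\nu=1/2$, this means logarithmic density zero. For $\nu<1/2$, the weight of epoch $n$ is of order $2^{(1-2\nu)n}$, and weights within an epoch differ by a factor of at most two. So $S$ is negligible exactly when it fills a vanishing fraction of epoch $n$, which means density zero.

By (7), for every $\nu\in[0,1/2]$, a set is negligible if and only if the fractions of the blocks that it fills have Cesàro limit zero.

*(a) implies (b).* Put $Y_n=(1-x_{T_{n+K}}/x_{T_n})^+$. Under (a), each of the $K$ factors of this ratio tends to one with density one. So $Y_n$ has Cesàro limit zero. By lemma A.1(ii) and (1), almost surely so does
$$u_n:=E_{T_n}Y_n=d_{T_{n+K}-T_n}(T_n).$$

Fix $a\in(0,1)$. If $|x_t/x_{T_n}-1|<a$ throughout $[T_n,T_{n+K}]$, then $Z_n\le2a$. Lemma A.4 therefore gives
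$$E_{T_n}Z_n^2\le4a^2+2u_n/a .$$
Since $a$ is arbitrary, $E_{T_n}Z_n^2$ has Cesàro limit zero. By (9) and lemma A.1(ii), so does $F_n$. Taking $\varepsilon=1,1/2,1/3,\dots$ proves (b).

*(b) implies (a).* Fix $a,\varepsilon\in(0,1)$. Let $\sigma_n$ be the first date $t$ in block $n$ with $d_{T_{n+2}-t}(t)\le\varepsilon$, and let $\sigma_n=\infty$ if there is none. By (7), $T_{n+2}-t\le3L_n\le6t^{2\nu}$. So
$$d_{T_{n+2}-t}(t)\le\sqrt6\,t^\nu d^*(t).$$
Under (b), the set $\{n:\sigma_n=\infty\}$ therefore has density zero.

Let $W_n$ be the indicator of the event that $\sigma_n<\infty$ and $|x_t/x_{\sigma_n}-1|\ge a$ for some $t\in[\sigma_n,T_{n+2}]$. Since $\sigma_n$ is a stopping time, lemma A.4 gives $E_{T_n}W_n\le2\varepsilon/a$. By lemma A.1(ii), the set $\{n:W_n=1\}$ almost surely has upper density at most $2\varepsilon/a$.

Whenever $\sigma_n<\infty$ and $W_n=0$,
$$\frac{1-a}{1+a}\le\frac{x_{T_{n+2}}}{x_{T_{n+1}}}\le\frac{1+a}{1-a}.$$
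Let first $\varepsilon$ and then $a$ tend to zero along sequences. This proves (a). q.e.d.

## References

[1] Blackwell, D. and Dubins, L. (1962) "Merging of Opinions with Increasing Information," *Annals of Mathematical Statistics*, 33, 882-886.

[2] Burkholder, D. and Gundy, R. (1970) "Extrapolation and Interpolation of Quasi-Linear Operators on Martingales," *Acta Mathematica*, 124, 249-304.

[3] Doob, J. (1953) *Stochastic Processes*, Wiley.

[4] Garsia, A. (1973) *Martingale Inequalities: Seminar Notes on Recent Progress*, Benjamin.

[5] Huttegger, S., Walsh, S. and Zaffora Blando, F. (2025) "Algorithmic Randomness and the Weak Merging of Computable Probability Measures," arXiv:2504.00440.

[6] Hutter, M. (2003) "Convergence and Loss Bounds for Bayesian Sequence Prediction," arXiv:cs/0301014.

[7] Jacka, S. and Yor, M. (1993) "Inequalities for Non-Moderate Functions of a Pair of Stochastic Processes," *Proceedings of the London Mathematical Society*, 67, 649-672.

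[8] Kabanov, Yu., Liptser, R. and Shiryaev, A. (1977) "On the Question of Absolute Continuity and Singularity of Probability Measures," *Mathematics of the USSR-Sbornik*, 33, 203-221.

[9] Kakutani, S. (1948) "On Equivalence of Infinite Product Measures," *Annals of Mathematics*, 49, 214-224.

[10] Kalai, E. and Lehrer, E. (1993) "Rational Learning Leads to Nash Equilibrium," *Econometrica*, 61, 1019-1045.

[11] Kalai, E. and Lehrer, E. (1994) "Weak and Strong Merging of Opinions," *Journal of Mathematical Economics*, 23, 73-86.

[12] Lehrer, E. and Smorodinsky, R. (1996) "Compatible Measures and Merging," *Mathematics of Operations Research*, 21, 697-706.

[13] Page, E. (1954) "Continuous Inspection Schemes," *Biometrika*, 41, 100-115.

[14] Prokhorov, Yu. (1959) "Some Remarks on the Strong Law of Large Numbers," *Theory of Probability and Its Applications*, 4, 204-208.

[15] Ryabko, D. and Hutter, M. (2006) "On Sequence Prediction for Arbitrary Measures," arXiv:cs/0606077.

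[16] Sandroni, A. (1997) "The Speed of Rational Learning," Discussion Paper No. 1192, Northwestern University.

[17] Sandroni, A. and Smorodinsky, R. (1999) "The Speed of Rational Learning," *International Journal of Game Theory*, 28, 199-210.

[18] Vovk, V. (2009) "Merging of Opinions in Game-Theoretic Probability," *Annals of the Institute of Statistical Mathematics*, 61, 969-993.
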